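# Global Adaptive Tracking of Feasible Commands for a Quadrotor UAV on SE(3), with a Sharp Threshold on Rate-Dependent Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper studies position tracking for a quadrotor with unknown mass and inertia, subject to linearly parameterized forces and moments that depend on the entire state. A command is called feasible if it can be tracked with bounded inputs and angular velocity when the parameters are known. Given one such tracking motion for each candidate parameter, a sampled-data adaptive controller is constructed on the special Euclidean group. If the force grows sublinearly in the angular velocity, the vehicle tracks a feasible command from every initial state with bounded inputs, and it approaches one of the given motions at any prescribed exponential rate. No excitation, parameter bound, or controllability of the linearization is required. For smooth forces and bounded motions, the growth condition can be replaced by an inequality between the mass and three second derivatives of the force. Under uniformity and continuity in the parameters, the same inequality gives Lyapunov stability. The inequality is shown to be sharp.*

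## Nomenclature

| Symbol | Meaning |
|---|---|
| $x,v\in\mathbb R^3$ | Position and velocity in the inertial frame |
| $R\in\mathsf{SO}(3)$, $\Omega\in\mathbb R^3$ | Attitude and body angular velocity |
| $X=(x,v,R,\Omega)$ | State |
| $U=(f,M)\in\mathbb R\times\mathbb R^3$ | Thrust and control moment |
| $m,J,g$ | Mass, inertia matrix, gravitational acceleration |
| $e_1,e_2,e_3$ | Standard basis of $\mathbb R^3$ |
| $\Pi\in\mathbb R^{2\times3}$ | Projection onto the first two components |
| $W_x,W_R\in\mathbb R^{3\times P}$ | Known regressors |
| $\theta,\bar\theta_k\in\mathbb R^N$ | Unknown parameter and its estimate |
| $(X_p,U_p)$ | Nominal motion assigned to a parameter $p$ |

## 1 Introduction

A quadrotor unmanned aerial vehicle (UAV) accelerates sideways by tilting its thrust. In fast flight or in wind, tilting also changes the aerodynamic force, which depends on the attitude and the angular velocity and is seldom known accurately. This change can weaken, cancel, or reverse the effect of the tilt.

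Tracking is well understood when such forces are absent. Geometric control on $\mathsf{SE}(3)$ is developed in [2], and hybrid feedback gives global tracking in [3,4], in the latter under actuator saturation. Constant unknown forces are rejected almost globally or globally in [5–7], and inertial parameters are estimated by concurrent learning in [8]. For general wind effects, the neural controller of [9] gives ultimate boundedness. The adaptive design in [10] includes aerodynamic uncertainty, but for fully actuated vehicles.

Exact tracking results for attitude-dependent forces rely on special structure. Linear rotor drag preserves differential flatness [11]. For axisymmetric bodies, a relation between lift and drag allows the attitude dependence to be absorbed into the thrust, which gives local stability when the remaining force does not vanish [12]. In general, even the existence of an equilibrium attitude is a nontrivial necessary condition [13].

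The closest work is that of Goodarzi, Lee and Lee [1], whose model allows the regressors to depend on the whole state. Their Propositions 3 and 4 assert stability and convergence for initial attitude errors below $90^\circ$, and attractivity below $180^\circ$. They assume known mass and inertia, a bounded force regressor, known parameter bounds, and inequalities on the gains, and they give no rate. Their control moment contains two derivatives of a computed attitude. These involve the unknown parameters and, if the regressor depends on the attitude, the moment itself. Moreover, their model class contains vehicles that cannot hover (Section 6), so some feasibility assumption is unavoidable.

This paper shows that, in that model class, feasibility is the only obstruction to asymptotic tracking. The contributions are as follows.

1. For forces sublinear in $\Omega$, one adaptive controller tracks the command from every initial state, for every parameter for which it is feasible. The mass and inertia are unknown, and convergence to a nominal motion has any prescribed exponential rate. This is the main result, Proposition 3.
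2. For smooth forces, the inequality $B_{v\Omega}+\sqrt{B_{vv}B_{\Omega\Omega}}<m$ on the second derivatives makes every bounded motion stabilizable. Imposed globally, it can replace the growth condition. Counterexamples are given for every triple of bounds that violates it.
3. For sublinear forces and uniformly bounded data, a small unmodeled disturbance with known bound $\varepsilon$ causes an ultimate error of order $\sqrt\varepsilon$, provided that the inequality holds along the nominal motions.
4. For bounded smooth commands and under the same inequality, feasibility reduces to two asymptotic conditions on an attitude curve.

Several tools are borrowed. Stabilization by repeated open-loop steering comes from [14,15], and oscillatory inputs for underactuated systems from [16,17]. Using the second variation on the kernel of the first is classical [18, Ch. 20]. The triggered identifier with finitely many updates follows Karafyllis, Kontorinaki and Krstic [19], who presuppose a smooth globally stabilizing feedback, and its dead-zone version follows the idea of [20]. The new ingredients are the two steering laws, the threshold, and their consequences for adaptive tracking.

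The controller differs from that of [1] and is more demanding. It switches, it uses exact state measurements, and it needs a nominal motion for each candidate parameter. These motions are explicit for attitude-independent forces, but no general algorithm for them is offered. The inputs are bounded, but not by prescribed limits.

Section 2 describes the model. Two flight modes are developed in Sections 3 and 4, and they are combined with an adaptive law in Section 5. Examples follow in Section 6, and the proofs are in the appendices.

## 2 QUADROTOR DYNAMICS MODEL

We use the equations of motion of [1]:

$$\dot x=v,\qquad m\dot v=mge_3-fRe_3+W_x(X)\theta_x,\tag{1}$$

$$\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+W_R(X)\theta_R.\tag{2}$$

Here $\hat ab=a\times b$, the inverse of the hat map is written $\vee$, and $W_x,W_R$ are locally Lipschitz. Distances between states are Euclidean in $\mathbb R^{18}$. Inputs are measurable and locally bounded, and statements about them hold almost everywhere. The thrust may have either sign unless stated otherwise.

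The unknown parameter $\theta=(m,J,\theta_x,\theta_R)$ lies in the set $\mathcal P\subset\mathbb R^N$, $N=2P+7$, defined by $m>0$ and $J=J^T\succ0$. *Model $p$* means (1)–(2) with the parameter $p\in\mathcal P$. When one model is under discussion, its components are again written $m,J,\theta_x,\theta_R$, and its force is $\Delta=W_x\theta_x$.

Let a smooth command $x_d:[0,\infty)\to\mathbb R^3$ be given. A *nominal motion* of model $p$ is a solution $(X_p,U_p)$ on $[0,\infty)$ such that $\Omega_p$ and $U_p$ are bounded, $x_p-x_d\to0$, and $v_p-\dot x_d\to0$. The command is *feasible* for $p$ if a nominal motion exists.

The force is *subcritical* on a set of states if its second partial derivatives, as bilinear maps, satisfy

$$\|\Delta_{vv}\|\le B_{vv},\qquad\|\Delta_{v\Omega}\|\le B_{v\Omega},\qquad\|\Delta_{\Omega\Omega}\|\le B_{\Omega\Omega}\tag{3}$$

on that set, for positive constants with

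$$\kappa:=\frac{B_{v\Omega}+\sqrt{B_{vv}B_{\Omega\Omega}}}{m}<1.\tag{4}$$

Each result below states which of the following assumptions it uses.

- **(A1)** $\|W_x(X)\|/\|\Omega\|\to0$ as $\|\Omega\|\to\infty$, uniformly for $(x,v,R)$ in compact sets.
- **(A2)** $\Delta$ is $C^2$ and subcritical on the whole state space.
- **(A3)** The nominal motion has bounded velocity, and $\Delta$ is subcritical on its range. On the states within distance $2$ of that range, $W_x$, its first two derivatives, and $W_R$ are bounded and Lipschitz.

The bounded regressors of [1] satisfy (A1), which also permits any growth in $x$ and $v$. Assumption (A2) permits quadratic growth in $\Omega$. The last part of (A3) is automatic if $W_x$ is $C^3$ and the motion is bounded.

Condition (4) does not restrict the size of the force, its first derivatives, or its sensitivity to the attitude. For a force of the form $\Delta_0(x,v,R)+\Delta_1(x,R)\Omega$, it holds wherever $\Delta_{vv}$ is bounded.

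## 3 LOCAL TRACKING FLIGHT MODE

In this section, a model $p$ and a nominal motion satisfying (A3) are fixed. Since a small tilt may produce no lateral force to first order, the force is generated instead by modulating the thrust in step with a small rocking motion.

### 3.1 Tracking Errors

With $\tilde R=R_p^TR$, define

$$e_x=x-x_p,\quad u=R^T(v-v_p),\quad e_R=\tfrac12(\tilde R-\tilde R^T)^\vee,\quad e_\Omega=\Omega-\tilde R^T\Omega_p.\tag{5}$$

Then $\dot{\tilde R}=\tilde R\hat e_\Omega$, and

$$\dot e_x=R_p\tilde Ru,\qquad\dot e_R=\tfrac12(\mathrm{tr}[\tilde R]I-\tilde R^T)e_\Omega,\tag{6}$$

$$m\dot u=-m\Omega\times u-fe_3+f_p\tilde R^Te_3+R^T\{\Delta(X)-\Delta(X_p)\}.\tag{7}$$

Split the error into $q=(e_x,e_R,\Pi u)\in\mathbb R^8$ and $w=(u_3,e_\Omega)\in\mathbb R^4$, and let $z=(q,w)$. Any Lipschitz function $w(t)$ with the correct initial value is realized by

$$f=e_3\cdot\big[f_p\tilde R^Te_3+R^T\{\Delta(X)-\Delta(X_p)\}-m\Omega\times u\big]-m\dot u_3,\tag{8}$$

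$$M=\Omega\times J\Omega-W_R\theta_R+J(\dot e_\Omega-\hat e_\Omega\tilde R^T\Omega_p+\tilde R^T\dot\Omega_p).\tag{9}$$

The equation for $q$ contains neither $f$ nor $M$. Near the nominal motion it has the form

$$\dot q=F(t,q,w)=F_q(t)q+F_w(t)w+EQ_t(w)+\mathcal R(t,q,w).\tag{10}$$

Here $F_q,F_w$ are the Jacobians at $z=0$, the matrix $E\in\mathbb R^{8\times2}$ inserts a vector into the components $\Pi u$, and $\mathcal R$ is a remainder. The quadratic term in $w=(\alpha,\omega)$ is

$$Q_t(w)=\alpha\,\Pi(e_3\times\omega)+\frac1{2m}\Pi R_p^T\big\{\alpha^2\Delta_{vv}[b_p,b_p]+2\alpha\Delta_{v\Omega}[b_p,\omega]+\Delta_{\Omega\Omega}[\omega,\omega]\big\},\tag{11}$$

where $b_p=R_pe_3$ and the derivatives are evaluated at $X_p(t)$. Let $\Phi(t,s)$ be the transition matrix of $F_q$.

### 3.2 Tracking Controller

Fix a period $T>0$ and an integer $n\ge1$, and let $z_0$ be the error at time $t_0$. If $z_0=0$, use $U=U_p$. Otherwise, the input on $[t_0,t_0+T]$ is built as follows.

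*Averaged plan.* Let $e_x^a,e_R^a$ be the cubic polynomials that vanish together with their derivatives at $t_0+T$ and satisfy $(e_x^a,\dot e_x^a,e_R^a,\dot e_R^a)=(e_x,R_pu,e_R,e_\Omega)$ at $t_0$. Put $u^a=R_p^T\dot e_x^a$ and $e_\Omega^a=\dot e_R^a$. The resulting curve $(q^a,w^a)$ joins $z_0$ to $0$ and satisfies the linearization of (6). Hence

$$\dot q^a=F_qq^a+F_ww^a+E\nu\tag{12}$$

defines the missing lateral acceleration $\nu(t)\in\mathbb R^2$.

*Envelope.* Let $\rho=\sqrt{B_{vv}/B_{\Omega\Omega}}$. Extend $\nu$ by zero before $t_0$, and set

$$\sigma=\Big(\|z_0\|+\frac{\sup\|\nu\|}{(1-\kappa)\rho}\Big)^{1/2},\qquad\nu_n(t)=\sqrt n\int_{t-1/\sqrt n}^t\nu(s)\,ds.\tag{13}$$

For $\eta\in\mathbb R^2$, write $\omega(\eta)=(\eta_2,-\eta_1,0)$. Let $V(t)=(1,\omega(\eta(t)))\in\mathbb R^4$, where $\eta(t)$ solves

$$Q_t(1,\omega(\eta))=\nu_n(t)/\sigma^2,\qquad\|\eta\|\le\rho.\tag{14}$$

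*Carrier.* Choose a unit vector $c\in\mathbb R^9$ such that

$$\phi(t)=\sqrt2\sum_{j=1}^9c_j\sin\frac{2\pi jn(t-t_0)}T\quad\text{satisfies}\quad\int_{t_0}^{t_0+T}\Phi(t_0+T,s)F_wV\phi\,ds=0.\tag{15}$$

This is possible because (15) consists of eight homogeneous linear equations. Finally, set

$$w=w^a+\sigma\phi V.\tag{16}$$

The input is (8)–(9), evaluated along the resulting solution of model $p$. It is a function of time determined by $X(t_0)$.

**Proposition 1 (Local Tracking Flight Mode).** *Suppose that (A3) holds, and let $T>0$ and $\gamma\in(0,1)$. There are constants $n$, $r>0$, $C_0\ge1$ with $C_0\sqrt r\le1$ such that, whenever $t_0\ge0$ and $\delta=\|X(t_0)-X_p(t_0)\|\le r$, the above input is well defined and*

$$\|X(t_0+T)-X_p(t_0+T)\|\le\gamma\delta,\tag{17}$$

$$\|X-X_p\|+\|U-U_p\|\le C_0\sqrt\delta\quad\text{on }[t_0,t_0+T].\tag{18}$$

*The constants depend only on $T$, $\gamma$, a compact subset of $\mathcal P$ containing $p$, and the bounds in (A3), including those in (3) and $1/(1-\kappa)$.*

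*Proof.* See Appendix A.

Repeating this maneuver stabilizes the nominal motion. The nominal thrust may vanish, and the linearization may be uncontrollable or non-minimum phase.

## 4 TRANSFER FLIGHT MODE

A second mode is needed for large errors. These occur initially, and also after a parameter update, since nearby parameters may have distant nominal motions.

**Proposition 2 (Transfer Flight Mode).** *Let $p\in\mathcal P$ and $T>0$, and let $X_0,X_1$ be any two states.*

*(i) Under (A1), for any $f_0>0$, a bounded input with $f\ge f_0$ steers model $p$ from $X_0$ to $X_1$ in time $T$. These inputs and their trajectories can be chosen uniformly bounded for $(p,X_0,X_1)$ in each compact set.*

*(ii) Under (A2), a bounded input steers model $p$ from $X_0$ into any given neighborhood of $X_1$ in time $T$.*

*Proof.* See Appendix B.

In the first case the vehicle tumbles, and the thrust is raised when it points in a useful direction. The second case uses the oscillation of Section 3 with a large amplitude, and it may need negative thrust.

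## 5 ADAPTIVE POSITION CONTROLLED FLIGHT MODE

Let $\mathcal F\subset\mathcal P$ be a set of parameters for which the command is feasible, and assign a nominal motion to each $p\in\mathcal F$. The assignment depends only on the regressors and the command. It need not be continuous, and $\mathcal F$ need not be bounded, closed, or convex.

### 5.1 Prediction Errors

On a sampling interval beginning at $t_k$, define $Y(t)\in\mathbb R^{6\times N}$ and $y(t)\in\mathbb R^6$ from the measured state and the applied input by

$$Y(t)p=\begin{bmatrix}m\{v(t)-v(t_k)-g(t-t_k)e_3\}-\int_{t_k}^tW_x\theta_x\,ds\\ J\{\Omega(t)-\Omega(t_k)\}+\int_{t_k}^t(\Omega\times J\Omega-W_R\theta_R)\,ds\end{bmatrix},\qquad y(t)=\int_{t_k}^t\begin{bmatrix}-fRe_3\\M\end{bmatrix}ds,\tag{19}$$

for every $p=(m,J,\theta_x,\theta_R)$. No acceleration is measured.

The prediction error $Yp-y$ vanishes for $p=\theta$. If an unmodeled force and moment $d(t)\in\mathbb R^6$ with $\|d\|\le\varepsilon$ are added to (1)–(2), then $\|Y\theta-y\|\le T\varepsilon$ on intervals of length at most $T$.

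### 5.2 Adaptive Tracking Controller

Choose $T,\lambda,f_0>0$, a tolerance $\varepsilon\ge0$, and an initial estimate $\bar\theta_0\in\mathcal F$. Put $\gamma=e^{-2\lambda T}$. If the motion of $p$ satisfies (A3), let $r_p$ be the radius in Proposition 1. Otherwise let $r_p=0$, with local input $U_p$.

Starting from $t_0=0$, repeat the following steps with $p=\bar\theta_k$ and $\delta_k=\|X(t_k)-X_p(t_k)\|$.

1. If $\delta_k\le r_p$, select the local tracking input. Otherwise select a transfer to $X_p(t_k+T)$, using Proposition 2(i) under (A1), and Proposition 2(ii) with accuracy $r_p$ if (A1) fails. Let $\bar X$ be the trajectory predicted by model $p$.
2. Apply this input until $t_{k+1}$, the earlier of $t_k+T$ and the first time at which $\|X-\bar X\|=1$.
3. If $\|Yp-y\|\le2T\varepsilon$ throughout $[t_k,t_{k+1}]$, keep the estimate. Otherwise store the pair $(Y,y)$ at a time where this norm is largest, and choose $\bar\theta_{k+1}\in\mathcal S$ with $\|\bar\theta_{k+1}-\bar\theta_0\|\le2\,\mathrm{dist}(\bar\theta_0,\mathcal S)$, where

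$$\mathcal S=\{p'\in\mathcal F:\ \|Yp'-y\|\le T\varepsilon\text{ for all stored pairs}\}.\tag{20}$$

A subset of $\mathcal F$ is called *uniform* if it lies in a compact subset of $\mathcal P$, its motions satisfy (A3) with common bounds, and the constants $n,1/r_p,C_0$ are chosen bounded on it, as Proposition 1 then permits.

**Proposition 3 (Global Adaptive Position Tracking).** *Suppose either that (A1) holds, or that (A2) and (A3) hold for every $p\in\mathcal F$. Apply the above controller with $\varepsilon=0$ to (1)–(2). For every $\theta,\bar\theta_0\in\mathcal F$ and every initial state, the following properties hold.*

*(i) The solution exists on $[0,\infty)$, $t_k\to\infty$, and $\Omega$ and $U$ are bounded. The estimate changes at most $N$ times, and $\|\bar\theta_k-\theta\|\le3\|\bar\theta_0-\theta\|$.*

*(ii) Let $p$ be the final estimate. For a constant $C$ depending on the solution,*

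$$\|X(t)-X_p(t)\|+\|U(t)-U_p(t)\|\le Ce^{-\lambda t}.\tag{21}$$

*Hence $x-x_d\to0$ and $v-\dot x_d\to0$, with exponential rate $\lambda$ if $x_p=x_d$.*

*(iii) If (A1) holds and $\inf_tf_p>0$ for each $p\in\mathcal F$, the radii $r_p$ can be chosen so that $\inf_tf>0$ along every solution.*

*(iv) Suppose that a neighborhood of $\theta$ in $\mathcal F$ is uniform, and that*

$$\varpi(s)=\sup\{\|X_p(t)-X_\theta(t)\|:\ t\ge0,\ p\in\mathcal F,\ \|p-\theta\|\le s\}$$

*tends to zero with $s$. Then the zero tracking and estimation error is Lyapunov stable. More precisely, with $s=\|\bar\theta_0-\theta\|$ and a constant $C$ independent of $X(0)$ and $\bar\theta_0$,*

$$\sup_t\|X(t)-X_\theta(t)\|\le C\big\{\|X(0)-X_\theta(0)\|+s+\varpi(3s)\big\}^{1/2}\tag{22}$$

*whenever the expression in braces is sufficiently small.*

*Proof.* See Appendix C.

Under (A1), $\mathcal F$ may be the set of all feasible parameters. Consequently, if any controller, even one that knows $\theta$, tracks the command from one initial state with bounded inputs and angular velocity, then this controller does so from every initial state without knowing $\theta$. This covers the entire model class of [1]. The final estimate need not equal $\theta$, and the time of the last update is not bounded in advance.

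The next result shows that the controller tolerates an inexact parameterization.

**Proposition 4 (Position Tracking with Unmodeled Disturbances).** *Suppose that (A1) holds, $\mathcal F$ is uniform, and all nominal states $X_p(t)$ lie in one bounded set. There is a constant $C$, and for every $\beta>0$ there is an $\varepsilon_0>0$, with the following property. Let $\theta,\bar\theta_0\in\mathcal F$, $\|X(0)\|\le\beta$, and $\|d(t)\|\le\varepsilon$, where $\varepsilon\in(0,\varepsilon_0]$ is the tolerance of the controller. Then the state and input are bounded on $[0,\infty)$, the estimate changes finitely often, and*

$$\limsup_{t\to\infty}\big(\|x-x_d\|+\|v-\dot x_d\|\big)\le C\sqrt\varepsilon.$$

*Proof.* See Appendix D.

### 5.3 Necessity of the Assumptions

Condition (4) cannot be relaxed, even when the parameters are known.

**Proposition 5 (Sharpness).** *Let $m>0$, and let $B_{vv},B_{v\Omega},B_{\Omega\Omega}\ge0$ satisfy $B_{v\Omega}+\sqrt{B_{vv}B_{\Omega\Omega}}\ge m$. In each case below there is a smooth force for which $X_*=(0,0,I,0)$ is a hovering equilibrium with $f=mg$.*

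*(i) The force satisfies (3) globally, and there are initial states arbitrarily close to $X_*$ from which no input achieves $v\to0$.*

*(ii) The force is bounded and satisfies (3) near $X_*$, and no controller makes $X_*$ both stable and attractive.*

*(iii) The force is independent of $v$ and $\Omega$, and for every small $\delta$ there is an initial state at distance $\delta$ from $X_*$ from which (17) requires $\sup\|X-X_*\|\ge\sqrt{(1-\gamma)\delta/T}$. Thus the exponent in (18) is optimal.*

*Proof.* See Appendix E.

Finally, feasibility can be tested on attitude curves alone. For a curve $R(t)$ whose angular velocity is bounded and Lipschitz, let $X_\circ=(x_d,\dot x_d,R,\Omega)$, and define the unbalanced lateral force

$$\Lambda(t)=\Pi R^T\{mge_3-m\ddot x_d+\Delta(X_\circ)\}\in\mathbb R^2.\tag{23}$$

**Proposition 6 (Feasible Commands).** *Suppose that $W_x$ is $C^3$, and that $x_d$ and its first three derivatives are bounded. If the command is feasible, then $\Lambda\to0$ for some such curve. Conversely, the command is feasible if some such curve satisfies either of the following conditions:*

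*(i) $\Lambda\equiv0$;*

*(ii) $\Lambda\to0$, the force is subcritical on the range of $X_\circ$, and (A1) or (A2) holds.*

*Proof.* See Appendix F.

## 6 EXAMPLES

**Attitude-independent forces.** Let $W_x=W_x(x,v)$ be $C^3$, with any growth. Suppose that $x_d$ and its first four derivatives are bounded, and let $b_{1_d}(t)$ be a unit heading vector with two bounded derivatives. Put

$$A_p=mge_3-m\ddot x_d+W_x(x_d,\dot x_d)\theta_x,\qquad\mathcal F=\{p\in\mathcal P:\ \inf_t\|A_p\times b_{1_d}\|>0\}.$$

Take $x_p=x_d$, $f_p=\|A_p\|$, and $R_pe_3=A_p/\|A_p\|$. Let $R_pe_1$ be the normalized projection of $b_{1_d}$ onto the plane orthogonal to $A_p$, and obtain $M_p$ from (2).

The set $\mathcal F$ is open, (A1) holds, and (A3) holds with common bounds on compact subsets of $\mathcal F$. Also, $X_p(t)$ is locally Lipschitz in $p$, uniformly in $t$. All four parts of Proposition 3 therefore apply. Position and heading are tracked globally, stably and exponentially, with positive thrust and without parameter bounds.

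**Hovering under a force smaller than the weight.** Let $x_d$ be constant, and let $W_x$ be any regressor satisfying (A1). Let $\mathcal F$ consist of the parameters with $\|\Delta(x_d,0,R,0)\|<mg$ for all $R$.

For a unit vector $b$ with $b\cdot e_3\ge0$, let $R(b)$ be the shortest rotation from $e_3$ to $b$. Normalizing $mge_3+\Delta(x_d,0,R(b),0)$ gives a continuous map of this closed hemisphere into itself. By Brouwer's theorem it has a fixed point, which is a hovering attitude with positive thrust. Proposition 3(i)–(iii) applies, however sensitive the force is to the attitude.

**An infeasible command.** Let $\Delta=cRe_1$ with $c>mg$, and let $x_d$ be constant. This force has a bounded regressor, but the first component of $\Lambda$ is at least $c-mg$ for every attitude. By Proposition 6, no controller tracks $x_d$ with bounded inputs and angular velocity.

## 7 Conclusions

For a quadrotor whose uncertain force grows sublinearly in the angular velocity, a command that can be tracked with known parameters can also be tracked adaptively from every initial state. For smooth forces, condition (4) is the exact threshold, in terms of the bounds (3), below which all bounded motions can be stabilized. Computing nominal motions for general forces and respecting prescribed actuator limits during transfers are not addressed here.

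## Appendix A: Proof of Proposition 1

We first solve (14), then bound the oscillatory integrals, and finally compare the solution with the averaged plan. Assume $z_0\ne0$. Constants $C$ depend only on the data listed in the proposition, and in particular not on $n$, $t_0$, or $z_0$.

### A.1 Inversion of the Quadratic Term

By (A3), $X_p$ is Lipschitz in time. On a neighborhood of $X_p(t)$ of fixed size, $z$ is a coordinate system, and $\|z\|$ and $\|X-X_p\|$ are comparable. There, $F(t,\cdot)$ and its first two derivatives are bounded and Lipschitz, uniformly in $t$.

The only term of $F$ that may fail to be Lipschitz in $t$ is the one containing $f_p$, and it does not depend on $w$. Thus $F_q$ is bounded and measurable, while $F_w$ and $Q_t$ are bounded and Lipschitz in $t$.

Expand $F(t,q,w)-F(t,0,w)$ to first order in $q$, and $F(t,0,w)$ to second order in $w$. This gives (10)–(11) with

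$$\|\mathcal R\|\le C\{\|q\|(\|q\|+\|w\|)+\|w\|^3\}.\tag{24}$$

The averaged plan is linear in $z_0$. Hence $\|z_0\|\le\sigma^2\le C\|z_0\|$, and

$$\|q^a\|+\|w^a\|+\|\dot w^a\|+\|\nu\|\le C\sigma^2.$$

The moving average in (13) satisfies

$$\|\nu_n\|\le(1-\kappa)\rho\sigma^2,\qquad\|\dot\nu_n\|\le C\sqrt n\,\sigma^2,\qquad\Big\|\int_{t_0}^t(\nu_n-\nu)\,ds\Big\|\le\frac{C\sigma^2}{\sqrt n}.\tag{25}$$

The last bound holds because the primitive of $\nu_n$ is the moving average of the primitive of $\nu$.

Since $\Pi(e_3\times\omega(\eta))=\eta$, we can write $Q_t(1,\omega(\eta))=\eta+\mathcal N_t(\eta)$. For $\|\eta\|\le\rho$, the bounds (3) and the choice of $\rho$ give

$$\|\mathcal N_t\|\le\frac{B_{vv}+2B_{v\Omega}\rho+B_{\Omega\Omega}\rho^2}{2m}=\kappa\rho,\qquad\|\partial_\eta\mathcal N_t\|\le\frac{B_{v\Omega}+B_{\Omega\Omega}\rho}m=\kappa.\tag{26}$$

Therefore $\eta\mapsto\nu_n/\sigma^2-\mathcal N_t(\eta)$ is a contraction of this ball into itself, and (14) has a unique solution. Comparing the fixed points at two times shows that $V$ has Lipschitz constant at most $C\sqrt n$. Also, $\|V\|\le1+\rho$.

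### A.2 Oscillatory Integrals

We have $|\phi|\le3\sqrt2$. Both $\phi$ and $\phi^2-1$ have period $T/n$ and mean zero, so their primitives from $t_0$ are bounded by $C/n$. The matrix $\Phi(t,s)$ is bounded and Lipschitz in $s$.

Define

$$q^b(t)=\sigma\int_{t_0}^t\Phi(t,s)F_wV\phi\,ds.$$

Integration by parts gives $\|q^b\|\le C\sigma/\sqrt n$, and (15) gives $q^b(t_0+T)=0$.

Next, write $\phi^2\nu_n-\nu=(\phi^2-1)\nu_n+(\nu_n-\nu)$. Integrating each term by parts and using (25), we obtain

$$\Big\|\int_{t_0}^t\Phi(t,s)E(\phi^2\nu_n-\nu)\,ds\Big\|\le\frac{C\sigma^2}{\sqrt n}.\tag{27}$$

### A.3 Contraction of the Error

For $\sigma\le1$, (16) gives $\|w\|\le C\sigma$, and Gronwall's inequality gives $\|q\|\le C\sigma$. For small $\sigma$, the solution therefore stays in the coordinate neighborhood during the whole interval.

Let $q^c=q-q^a-q^b$. From (10) and (12),

$$q^c(t)=\int_{t_0}^t\Phi(t,s)\big[E\{Q_s(w)-\nu\}+\mathcal R\big]ds.\tag{28}$$

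The integrand is at most $C\sigma^2$ in norm. Hence $\|q\|\le C(\sigma^2+\sigma/\sqrt n)$, and (24) improves to

$$\|\mathcal R\|\le C\sigma^2(\sigma+n^{-1/2}).$$

By (14) and (16), $\|Q_s(w)-\phi^2\nu_n\|\le C\sigma^3$. Substituting these two bounds and (27) into (28) yields $\|q^c\|\le C\sigma^2(\sigma+n^{-1/2})$.

At $t_0+T$, the functions $q^a,q^b,w$ all vanish. Since $\sigma^2\le C\delta$, it follows that

$$\|X(t_0+T)-X_p(t_0+T)\|\le C(\sqrt\delta+n^{-1/2})\,\delta.$$

Choosing $n$ large and then $r$ small proves (17).

Finally, $\|\dot w\|\le Cn\sigma$, and (8)–(9) give $\|U-U_p\|\le C(\|z\|+\|\dot w\|)$. This proves (18). Reduce $r$ if necessary so that $C_0\sqrt r\le1$. ∎

## Appendix B: Proof of Proposition 2

### B.1 Sublinear Forces

*A periodic rotation.* Let $S(s)=\exp(24\pi s\hat e_3)\exp(12\pi s\hat e_2)$ and $b(s)=S(s)e_3$. With $\psi=12\pi s$,

$$b=\big(\tfrac12(\sin3\psi-\sin\psi),\ \tfrac12(\cos\psi-\cos3\psi),\ \cos\psi\big).$$

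These components are linearly independent and have mean zero. Define

$$\tau(s)=\max\{0,1-6|s-\tfrac12|\},\qquad\Gamma(s)=\begin{bmatrix}(1-s)I\\I\end{bmatrix},\qquad G=\int_0^1\tau\,\Gamma bb^T\Gamma^Tds.$$

The Fourier transform of $\tau$ has double zeros at the nonzero multiples of $12\pi$. Hence $\int_0^1\tau\,\Gamma b\,ds=0$.

The matrix $G$ is positive definite. Indeed, a null vector $(a_1,a_2)$ gives $((1-s)a_1+a_2)\cdot b(s)=0$ on an interval, and therefore for all $s$ by analyticity. Periodicity forces $a_1\cdot b\equiv a_2\cdot b\equiv0$, so $a_1=a_2=0$. Put $c_G=\max_{[0,1]}\|G^{-1}\Gamma b\|$.

*The attitude.* Let $h=T/l$ for an integer $l\ge1$, and prescribe $R(t)=S(t/h)\exp\hat\xi(t)$. Here $\xi$ is $C^1$, vanishes on $[h/3,T-h/3]$, and is cubic on each of the two remaining intervals. Its end values, of norm at most $\pi$, match the attitudes of $X_0$ and $X_1$. Its end derivatives match their angular velocities, which is possible because the differential of the exponential is invertible for $\|\xi\|\le\pi$.

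These end derivatives are $O(1/h)$. Thus $\|\Omega\|\le c/h$ and $\|\dot\Omega\|\le c/h^2$, where $c$ depends only on $T$ and a bound on the two end angular velocities.

*The thrust.* Let $x_r$ be the cubic matching the two end positions and velocities, and let $e=x-x_r$. On the step $[ih,(i+1)h]$, put $s=t/h-i$. For $\zeta\in\mathbb R^6$, use

$$f=f_0+m\tau(s)\{c_G\|\zeta\|+b^T\Gamma^TG^{-1}\zeta\}\ge f_0.$$

On the support of $\tau$ we have $Re_3=b(s)$, so

$$\ddot e=H(t,e,\dot e)-\tau b\{c_G\|\zeta\|+b^T\Gamma^TG^{-1}\zeta\},\qquad H=ge_3-\ddot x_r+\frac{\Delta-f_0Re_3}m.$$

Temporarily replace $(e,\dot e)$ in $H$ by its projection onto the unit ball. Then $H$ is globally Lipschitz in $(e,\dot e)$. By (A1), its supremum norm $D_h$ satisfies $hD_h\to0$ as $h\to0$.

If $(e,\dot e)=0$ at the start of a step, then at its end

$$\begin{bmatrix}e/h^2\\\dot e/h\end{bmatrix}=\int_0^1\Gamma H\,ds-\zeta.$$

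The integral depends continuously on $\zeta$ and has norm at most $2D_h$. By Brouwer's theorem, some $\zeta$ with $\|\zeta\|\le2D_h$ makes the right-hand side zero. By induction, $(e,\dot e)=0$ at the end of every step, and in between

$$\|(e,\dot e)\|\le(1+T)(1+4c_G)hD_h.$$

Take the least $l$ for which this bound is at most one. The projection is then inactive, and (2) determines a bounded moment that realizes the prescribed attitude.

The convergence $hD_h\to0$ is uniform on compact sets of $(p,X_0,X_1)$. Therefore $l$, the trajectories, and the inputs are bounded on such sets.

### B.2 Subcritical Forces

Here put $u=R^Tv$, $q=(x,R,\Pi u)$, and $w=(u_3,\Omega)$. The equations

$$\dot x=Ru,\qquad\dot R=R\hat\Omega,\qquad\Pi\dot u=\Pi\{-\Omega\times u+R^T(ge_3+\Delta/m)\}$$

have the form $\dot q=F(q,w)$. As before, any Lipschitz $w$ with the correct initial value is realized by a bounded input as long as $q$ stays bounded.

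Choose a smooth curve $X_r$ from $X_0$ to $X_1$ that obeys the two kinematic equations. Then $\dot q_r=F(q_r,w_r)+E\nu$ for a $C^1$ function $\nu$, where $E$ again inserts into the components $\Pi u$. Let $\rho$ be as in Section 3, and choose $\sigma>0$ with $\|\nu\|\le(1-\kappa)\rho\sigma^2$.

For $\phi(s)=\sqrt2\sin2\pi s$, direct substitution gives

$$\int_0^1F\big(q_r,w_r+\sigma\phi(s)(1,\omega(\eta))\big)ds=F(q_r,w_r)+\sigma^2E\{\eta+\mathcal N_t(\eta)\},$$

where

$$\mathcal N_t(\eta)=\frac{\Pi R_r^T}{m\sigma^2}\int_0^1\big\{\Delta(x_r,v_r+\sigma\phi R_re_3,R_r,\Omega_r+\sigma\phi\,\omega(\eta))-\Delta(X_r)\big\}ds.$$

Since $\int\phi=0$ and $\int\phi^2=1$, Taylor's formula and (A2) give the first bound in (26). For the second bound, differentiate in $\eta$, subtract the term $\phi\,\Delta_\Omega(X_r)$, which has mean zero, and apply (3) to the increment of $\Delta_\Omega$. By contraction, $\eta+\mathcal N_t(\eta)=\nu/\sigma^2$ has a Lipschitz solution $\eta(t)$.

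Now use $w=w_r+\sigma\phi(nt/T)(1,\omega(\eta(t)))$, which equals $w_r$ at both ends. The function $F(q_r,w)-\dot q_r$ is Lipschitz in the slow variable $t$, and periodic with mean zero in the fast variable $nt/T$. Its primitive is therefore $O(1/n)$. Gronwall's inequality gives existence on $[0,T]$ for large $n$, and $\|q-q_r\|=O(1/n)$. ∎

## Appendix C: Proof of Proposition 3

### C.1 Properties of the Adaptive Law

This subsection holds for any $\varepsilon\ge0$ and $\|d\|\le\varepsilon$.

On each interval the state stays within distance one of a compact predicted arc. Hence the solution exists up to $t_{k+1}$, and $t_{k+1}>t_k$.

The set $\mathcal S$ always contains $\theta$. Its distance from $\bar\theta_0$ is positive, because $\bar\theta_0$ violates the closed constraint given by the first stored pair. Step 3 is therefore well defined, and it gives $\|\bar\theta_k-\bar\theta_0\|\le2\|\theta-\bar\theta_0\|$. This proves the bound on the estimates in (i).

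By (19), $X$ satisfies the integral equations of model $p$, except that the two blocks of $Yp-y$, multiplied by $m^{-1}$ and $J^{-1}$, are added to the equations for $v$ and $\Omega$. Subtracting the equations for $\bar X$ and applying Gronwall's inequality gives

$$\max_{[t_k,t_{k+1}]}\|X-\bar X\|\le L\max_{[t_k,t_{k+1}]}\|Yp-y\|.\tag{29}$$

Let $D$ bound $\|Y\|$ on the interval. Common values of $L$ and $D$ can be used for all intervals on which $(p,\bar X,U)$ stays in a fixed compact set. By (A3) and (18), the same is true for all local tracking intervals with $p$ in a uniform set.

### C.2 Convergence

Let $\varepsilon=0$. If there is no update at $t_{k+1}$, then (29) gives $X=\bar X$ on the interval, and so $t_{k+1}=t_k+T$.

The stored equations $Yp'=y$ define an affine subspace of $\mathbb R^N$ containing both $\theta$ and the current estimate. Each newly stored equation is violated by that estimate, so the dimension drops. There are therefore at most $N$ updates, and $t_k\to\infty$.

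After the last update, the vehicle follows its predictions exactly. At most one more transfer brings it to $\delta_k\le r_p$. If $r_p=0$, then $(X,U)=(X_p,U_p)$ from then on. Otherwise (17) gives $\delta_{k+1}\le e^{-2\lambda T}\delta_k$, and (18) gives (21).

The preceding intervals are finite in number and have bounded states and inputs, so they only affect the constant. Since $\Omega_p$ and $U_p$ are bounded, (i) and (ii) follow.

For (iii), reduce each positive $r_p$ so that $C_0\sqrt{r_p}\le\frac12\inf f_p$. Then $f\ge\frac12\inf f_p$ in the local mode, and $f\ge f_0$ during transfers. Only finitely many estimates occur, so $\inf f>0$.

### C.3 Stability

All estimates lie within $3s$ of $\theta$, and hence in the uniform neighborhood when $s$ is small. Let $r>0$ be a lower bound for their radii.

If $\delta_k\le r$, the local mode is used, and $\|Yp-y\|=\|Y(p-\theta)\|\le3Ds$. By (29), $\|X-\bar X\|\le3LDs$, which is less than one for small $s$. The interval then has length $T$. Allowing for a change of the nominal motion at its end, we obtain

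$$\delta_{k+1}\le\gamma\delta_k+3LDs+2\varpi(3s).$$

By induction,

$$\delta_k\le\delta_0+\frac{3LDs+2\varpi(3s)}{1-\gamma}$$

for all $k$, provided that the right-hand side is at most $r$. Moreover, $\delta_0\le\|X(0)-X_\theta(0)\|+\varpi(s)$. On the $k$th interval,

$$\|X-X_\theta\|\le3LDs+C_0\sqrt{\delta_k}+\varpi(3s).$$

These inequalities give (22). ∎

## Appendix D: Proof of Proposition 4

Call an interval *interrupted* if $\|X-\bar X\|=1$ at its end. We first show that at most $N$ intervals are interrupted, and then count the updates.

Choose $\beta_0\ge\beta$ with $\beta_0\ge\|X_p(t)\|+2$ for all $p$ and $t$. An uninterrupted interval has length $T$ and ends with $\|X\|\le\beta_0$. By Propositions 1 and 2(i), there are constants $\beta_0\le\beta_1\le\cdots$, independent of $\varepsilon$, such that an interval starting with $\|X\|\le\beta_j$ has $\|\bar X\|+1\le\beta_{j+1}$ and $\|U\|\le\beta_{j+1}$.

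Consequently, every interval preceded by at most $N$ interruptions starts with $\|X\|\le\beta_N$. Fix $L$ and $D$ for all such intervals, and take $\varepsilon_0\le1$ with $2LT\varepsilon_0<1$.

Suppose that $N+1$ interruptions occur, with estimates $p_0,\dots,p_N$. By (29), each has a prediction error of at least $1/L>2T\varepsilon$, so each causes an update. Put $a_j=p_j-\theta$. The corresponding stored matrices satisfy

$$\|Y_ia_i\|\ge\frac1{2L},\qquad\|Y_ia_j\|\le2T\varepsilon\quad(j>i).$$

The $Y_i$ and $a_j$ are bounded independently of $\varepsilon$. If such families existed for arbitrarily small $\varepsilon$, a subsequence would converge to a family with $Y_ia_i\ne0$ and $Y_ia_j=0$ for $j>i$. Applying $Y_i$ to a linear relation whose first nonzero coefficient has index $i$ shows that these $N+1$ vectors in $\mathbb R^N$ are linearly independent. This is impossible.

After reducing $\varepsilon_0$, there are thus at most $N$ interruptions. Hence $t_k\to\infty$, and the state and input are bounded by $\beta_{N+1}$.

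If an estimate $p$ is discarded and $p'$ is any later estimate, the pair stored against $p$ gives $\|Y(p-p')\|>T\varepsilon$. Thus $\|p-p'\|>T\varepsilon/D$. Since $\mathcal F$ is bounded, there are finitely many updates.

After the last update, (29) gives $\|X-\bar X\|\le2LT\varepsilon$. Reduce $\varepsilon_0$ so that this is at most $(1-\gamma)\inf_pr_p$. After at most one transfer, the local mode is then used forever, and

$$\delta_{k+1}\le\gamma\delta_k+2L'T\varepsilon.$$

Here $L'$ is the constant in (29) for local intervals, which is independent of $\beta$. By (18),

$$\limsup_{t\to\infty}\|X-X_p\|\le C_0\Big(\frac{2L'T\varepsilon}{1-\gamma}\Big)^{1/2}+2L'T\varepsilon.$$

The claim follows because $X_p$ tracks the command. ∎

## Appendix E: Proof of Proposition 5

Let $W_R=0$ and $\mu=\min\{B_{v\Omega},m\}$. For a smooth function $\chi(v,\Omega)$, take $P=1$, $\theta_x=1$, and

$$W_x=\Delta=mg(Re_3-e_3)+\chi\Big\{\mu(R\Omega)\times v+\tfrac12\big(B_{vv}\|v\|^2+B_{\Omega\Omega}\|\Omega\|^2\big)Re_1\Big\}.$$

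Then $X_*$ is an equilibrium with $f=mg$ and $M=0$, and (3) holds on any open set where $\chi=1$.

Let $u=R^Tv$. Wherever $\chi=1$, and for every input,

$$\begin{aligned}m\dot u_1&=(\mu-m)\,e_1\cdot(\Omega\times u)+\tfrac12\big(B_{vv}\|u\|^2+B_{\Omega\Omega}\|\Omega\|^2\big)\\&\ge\big(\mu-m+\sqrt{B_{vv}B_{\Omega\Omega}}\big)\|u\|\|\Omega\|\ \ge\ 0.\end{aligned}$$

Consider the initial state $(0,\delta e_1,I,0)$ with $\delta>0$.

For (i), take $\chi\equiv1$. Then $\|v\|\ge u_1\ge\delta$ as long as the solution exists.

For (ii), take $\chi$ compactly supported and equal to one where $\|v\|,\|\Omega\|\le1$. The force is bounded. A solution with $v\to0$ must leave that region, however small $\delta$ is. Attractivity therefore excludes stability.

For (iii), take $\chi\equiv0$. Then $|\dot u_1|\le\|\Omega\|\|v\|\le\|X-X_*\|^2$, whereas (17) requires $u_1$ to decrease by at least $(1-\gamma)\delta$ in time $T$. ∎

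## Appendix F: Proof of Proposition 6

Suppose that $(X,U)$ is a nominal motion. Then $X$ is bounded, and by (1)–(2) it is Lipschitz in time. The function $u=R^T(v-\dot x_d)$ tends to zero, and

$$m\Pi\dot u=\Pi\big[-m\Omega\times u+R^T\{mge_3-m\ddot x_d+\Delta(X)\}\big]$$

is Lipschitz in time. By Barbalat's lemma, $\Pi\dot u\to0$. Along the attitude curve of this motion, $\Delta(X)-\Delta(X_\circ)\to0$, and hence $\Lambda\to0$.

Conversely, given an attitude curve, put

$$f_\circ=Re_3\cdot\{mge_3-m\ddot x_d+\Delta(X_\circ)\},$$

and obtain $M_\circ$ from (2). These inputs are bounded. With them, $X_\circ$ solves (1)–(2) with the additional force $d_\circ(t)=-R(t)\Pi^T\Lambda(t)$. If $\Lambda\equiv0$, it is a nominal motion, which proves case (i).

In case (ii), $X_\circ$ satisfies (A3). The force $d_\circ$ is a bounded function of time, and it cancels from (6)–(9). Proposition 1 therefore applies, with the same proof, to $X_\circ$ and the model that includes $d_\circ$.

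Apply the resulting inputs, on consecutive intervals of length $T$, to the model without $d_\circ$. Let $\epsilon_k=\sup_{t\ge t_k}\|d_\circ\|$ and $\delta_k=\|X(t_k)-X_\circ(t_k)\|$. If $\delta_k\le r$ and $\epsilon_k$ is small, Gronwall's inequality bounds the deviation from the prediction by $L\epsilon_k$, with $L$ independent of $k$. Hence

$$\delta_{k+1}\le\gamma\delta_k+L\epsilon_k.$$

Choose $t_0>0$ so large that $L\epsilon_0\le(1-\gamma)r$, and use Proposition 2 on $[0,t_0]$ to reach $\delta_0\le r$. Then $\delta_k\le r$ for all $k$, and $\delta_k\to0$ because $\epsilon_k\to0$. By (18), the resulting solution has bounded inputs and $X-X_\circ\to0$. It is therefore a nominal motion. ∎
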